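# A Cubic Barrier for Permutation-Invariant Partitioning: How Cheaply Can Graph Neural Networks Match 3-WL?

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation-invariant partitioning has been proposed as an inexpensive way to bring Graph Neural Networks (GNNs) close to the 3-WL test. We ask whether even the best partitions can deliver full 3-WL power at subcubic cost. We study *partitioning networks*, which adaptively build tuples, links and blocks, and pass messages among them. They may also receive arbitrary automorphism-invariant advice, provided that a distinction they draw on one graph cannot be reproduced by invariant advice on the other. We prove that, for large $n$, such a network needs $\Omega(n^3)$ cells (states or message links) to match 3-WL on $n$-vertex graphs, whatever its depth and width. For sufficiently large maximum degree $q$, it needs $\Omega(nq^2)$ cells just to count triangles. Both bounds are unconditional and tight up to a constant factor. The proof constructs two graphs from a quadratic form over $\mathbb F_3$, together with a correspondence between all invariant structures of subcubic size that can be built on them.

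## 1. Introduction

Message-passing GNNs are bounded in expressive power by the 1-WL test (Xu et al., 2019; Morris et al., 2019). Networks with the power of 3-WL see considerably more, triangles in particular, but they aggregate over all $n^3$ triples of vertices (Maron et al., 2019). Much of the work on expressive GNNs aims to keep this power while avoiding its cost.

Hevapathige and Wang (2023) let a permutation-invariant partition decide which interactions a network examines. Their Graph Partitioning Neural Networks (GPNNs) are designed to approach 3-WL efficiently, and they leave open how an optimal partitioning scheme could be found or learned. Behind this lies a more basic question. *If the best invariant partitions were available for free, could a network reach 3-WL at subcubic cost?*

There are reasons to hope so. A graph without symmetries has an invariant partition into numbered singletons, after which message passing identifies it. Blow-ups of small graphs collapse once twins are merged. Even the graphs of Cai, Fürer and Immerman (1992), which defeat every fixed WL level, are distinguished in polynomial time by alternately forming pairs and contracting blocks (Dawar et al., 2008; Grohe et al., 2021).

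**Present work.** We answer the question negatively. Our contributions are as follows.

- **A general model.** Partitioning networks may partition vertices, tuples, links and earlier blocks, and may guess any invariant structure. A guess is useful only if its observable consequences cannot be reproduced on the other graph. We charge only for the largest set of cells.
- **A tight cubic bound.** For large $n$, a partitioning network with 3-WL power needs $\Omega(n^3)$ cells, and $n^3$ cells suffice (Theorem 5.7 and Corollary 6.3).
- **A tight bound at every density.** For all sufficiently large $q\le n$, counting triangles in graphs of maximum degree $q$ takes $\Theta(nq^2)$ cells. This matches the cost of the GPNN variant that updates every edge (Section 6).
- **No scheme helps.** On our connected hard pairs, a vertex partitioning scheme either distinguishes the graphs by its own colour histogram or is useless to every subcubic partitioning network. Marking one arbitrary vertex reduces the cost to $O(n^2)$ (Section 7).

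## 2. Related Work

**Cheaper higher-order GNNs.** Local and sparse WL variants (Morris et al., 2020; 2022), coarsened subgraph GNNs (Bar-Shalom et al., 2024) and GPNNs reduce cost through particular selection rules. Our bound concerns all rules in our model at once.

**Lower bounds under symmetry.** Support theorems give lower bounds for circuits that are symmetric under all vertex permutations (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020). Bhattacharyya (2026) applies this framework to neural architectures. Such a circuit is fixed before the graph is seen. Our networks are built from the input and respect only its automorphisms.

That is the setting of choiceless computation (Blass et al., 1999; Rossman, 2010) and Deep Weisfeiler Leman (Grohe et al., 2021), on which our instructions are modelled. OpenAI (2026a) separated choiceless polynomial time from P using Heisenberg groups, and Sheshadri (2026) extended the separation. These works are the closest to ours in spirit, since they also hide a twist by means of a noncommutative symmetry group. Their models can afford 3-WL, however, so they give no bound on its cost. OpenAI (2026b) proves an $n^{\Omega(k)}$ time bound for deciding $k$-WL equivalence when $k$ is large. That result covers neither $k=3$ nor tests that merely dominate $k$-WL. We know of no earlier cubic bound for input-adaptive networks with invariant advice.

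**Sources of the proof.** Changing a sign on one class of edges goes back to Cai et al. (1992). Our twist is an automorphism of a category of orbits that comes from a cocycle with values in the centre, a device familiar in homotopy theory (Broto et al., 2003). Our support theorem is a finite analogue of the small index property of classical groups (Evans, 1991; see also Liebeck, 1985). We prove it directly, using the rank of characters (Howe, 1982) and an argument in the style of Flanders (1962).

## 3. Invariant Partitions of Cells

Graphs are finite, simple and undirected. As in Hevapathige and Wang (2023), 3-WL denotes the test equivalent to 2-FWL, which colours pairs and aggregates over a third vertex.

A permutation-invariant construction transports its objects along isomorphisms. In particular, $\operatorname{Aut}(G)$ acts on whatever it builds from $G$. We impose only this consequence.

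**Definition 3.1 (Cell System).** A *cell system* over $G$ consists of finitely many named finite *cell sets*, named maps between them called *pointers*, and named functions on them called *features*. The group $\operatorname{Aut}(G)$ acts on each cell set, pointers are equivariant, and features are constant on orbits. Identity maps and composites of pointers count as pointers. Every cell set points to a fixed one-element cell set.

Besides this one-element set, the *input system* $\mathcal I(G)$ contains the vertices and the directed edges of $G$, with the pointers $\mathrm{tail}$ and $\mathrm{head}$. Any other relation that carries messages is stored in the same way, so links count as cells. An *isomorphism* of systems with the same acting group is a family of equivariant bijections that respects names, pointers and features.

**Definition 3.2 (Invariant Partition).** An *invariant partition* of a cell set $X$ is a partition whose blocks are permuted by $\operatorname{Aut}(G)$. It is stored as a cell set $B$ of blocks with a surjective pointer $X\to B$.

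The schemes of Hevapathige and Wang are the case in which $X=V(G)$ and every block is fixed by $\operatorname{Aut}(G)$ and labelled.

## 4. Partitioning Networks

**Definition 4.1 (Partitioning Network).** A *partitioning network* starts from $\mathcal I(G)$ and extends it by a finite sequence of instructions of the following kinds.

1. **Update.** Add a feature on $X$. Its value at $x$ is an arbitrary function of the features at cells $p(x)$, the truth values of equations $p(x)=p'(x)$, and the multisets of features on fibres $p^{-1}(x)$. Here $p,p'$ are pointers.
2. **Select or unite.** Add the subset of a cell set on which a feature has a given value, or the disjoint union of two cell sets. The inclusions become pointers.
3. **Join.** Given pointers $p_i:X\to Z_i$ and $p_i':Y\to Z_i$, add $\{(x,y):p_i(x)=p_i'(y)\text{ for all }i\}$ with its two projections.
4. **Pool.** Add the partition of $X$ given by one of four rules.
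   - *Keys:* cells share a block if they have the same images under given pointers $p_1,\dots,p_s$.
   - *Neighbourhoods:* given pointers $u:Z\to X$ and $v:Z\to Y$, cells share a block if they have the same set $N(x)=v(u^{-1}(x))$.
   - *Connectivity:* given pointers $u,v:Z\to X$, the blocks are the components of the graph with edges $\{u(z),v(z)\}$.
   - *Orbits:* the blocks are the orbits of $\operatorname{Aut}(G)$.
5. **Define.** Take pointers $p_i:Z_i\to X$ and $p_i':Z_i\to Y$. If the images of the $p_i$ cover $X$ and some map $h$ satisfies $hp_i=p_i'$ for all $i$, add $h$ as a pointer.
6. **Guess.** Add any cell sets, pointers and features, subject only to Definition 3.1.

Initially and after each instruction, the network obtains a *readout*. This lists the names and types in use and, for each cell set, the multiset of feature tuples of its cells. The next instruction, or the decision to halt, is an arbitrary function of the readouts so far. The *transcript* of a run is its sequence of readouts. Its *size* is the largest cardinality of a cell set.

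Depth, feature width, precision, the number of cell sets and the work of choosing instructions are all free. The guess-free instructions express message passing on tuples and rooted subgraphs, rewiring, and hierarchical pooling. Guesses supply all other invariant partitions and selections, however hard they are to compute.

**Definition 4.2 (Separation).** A network *separates $G$ and $H$ within size $s$* if it has a run of size at most $s$ on one of the graphs whose transcript does not occur in any run on the other.

For guess-free networks this is the usual notion of distinguishing two graphs. For advice, some such convention is unavoidable, since an oracle that is simply trusted could write the isomorphism type of the graph into a feature.

**Remark 4.3.** Guesses are powerful even under this convention. If $G$ has no nontrivial automorphism, a network can guess distinct vertex labels and copy them to the edges. This separates $G$ from every non-isomorphic graph within size $O(|V|+|E|)$.

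## 5. Expressivity Analysis

We first define the hard graphs, then give a general criterion for inseparability, and finally verify the criterion. All proofs are in the Appendix. Throughout, $r=2m+1$ is a sufficiently large odd integer.

Let $W=\mathbb F_3^r$ with the standard inner product, and call $Q(a)=\langle a,a\rangle$ the *norm* of $a$. Let $\Gamma=O(W)$ be the isometry group, and let $\Omega\le\Gamma$ be the common kernel of the determinant and the spinor norm. For $j\in\{0,1,-1\}$, the *part* $V_j$ is the set of nonzero vectors of norm $j$.

**Definition 5.1 (Hard Pair).** The graphs $G_r$ and $H_r$ have vertex set $W\setminus\{0\}$, and each part is an independent set. In $G_r$, vertices $a,b$ from different parts are adjacent if $\langle a,b\rangle=1$. The graph $H_r$ has the same edges, except that $a\in V_1$ and $b\in V_{-1}$ are adjacent if $\langle a,b\rangle=-1$.

Any two parts induce isomorphic subgraphs in $G_r$ and $H_r$. The difference lies in how the three parts interact.

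**Proposition 5.2.** *The graphs $G_r$ and $H_r$ are connected and have different numbers of triangles. Both have automorphism group $\Gamma$. Its vertex orbits are the three parts, which are also the degree classes.*

Let $A$ be a finite group and $s$ a number. A finite $A$-set is *$s$-small* if each of its orbits has fewer than $s$ elements.

**Definition 5.3 (Twist).** An *$s$-twist* of $A$ assigns to every equivariant map $f:X\to Y$ between $s$-small $A$-sets an equivariant map $f^\tau:X\to Y$, such that:

- **(T1)** $(gf)^\tau=g^\tau f^\tau$ and $(f^\tau)^\tau=f$;
- **(T2)** $f^\tau=f\theta$ for some permutation $\theta$ of $X$ that preserves each orbit;
- **(T3)** $f^\tau=f$ if $f$ is injective.

For a system $\mathcal C$ with $s$-small cell sets, $\mathcal C^\tau$ has the same cells and features, and each pointer $p$ is replaced by $p^\tau$.

**Theorem 5.4 (Transfer).** *Let $G$ and $H$ have the same vertex set and the same automorphism group $A$. Suppose that their input systems are $s$-small and that $\mathcal I(G)^\tau\cong\mathcal I(H)$ for an $s$-twist $\tau$. Then every run on either graph whose cell sets are $s$-small is matched by a run on the other with the same transcript. The same holds if the input systems carry additional features that the isomorphism respects.*

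To construct a twist, we need to understand all small orbits. Put
$$T=3^{3r-15}.$$
For a subspace $S\le W$, let $\Omega_{(S)}$ be its pointwise stabiliser in $\Omega$. We say that $S$ *supports* a point $x$ of an $\Omega$-set if $\dim S\le145$ and $\Omega_{(S)}$ fixes $x$.

**Theorem 5.5 (Support).** *If $|\Omega x|<T$, then $x$ has a support $S(x)$ that is contained in all its supports, and $\dim S(x)\le2$.*

Thus every cell in a small orbit depends on at most a plane of $W$, and we can negate the cell by negating its support. Our twist negates the target of a pointer when the pointer leads from an anisotropic plane (one without nonzero vectors of norm $0$) to a line of norm $-1$. This rule respects composition because a chain of nonzero supports can drop in dimension only once.

For $t\ge1$ and $0\le z<3^r$, let $G_{r,t,z}$ consist of $t$ disjoint copies of $G_r$ and $z$ isolated vertices. Define $H_{r,t,z}$ likewise. Both have automorphism group
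$$A=(\Gamma\wr\operatorname{Sym}(t))\times\operatorname{Sym}(z).$$

**Theorem 5.6.** *There is a $tT$-twist $\tau$ of $A$ with $\mathcal I(G_{r,t,z})^\tau\cong\mathcal I(H_{r,t,z})$. The isomorphism is the identity on vertices.*

The case $t=1$, $z=0$ gives our main result.

**Theorem 5.7 (Cubic Barrier).** *Let $r$ be odd and sufficiently large, and let $n=3^r-1$. The connected $n$-vertex graphs $G_r$ and $H_r$ have different numbers of triangles, so 3-WL distinguishes them. No partitioning network separates them within size $3^{-15}n^3$. Indeed, every separating run contains a single orbit of more than $3^{-15}n^3$ cells.*

## 6. Complexity Analysis

Disjoint copies give a bound for every large order and degree.

**Theorem 6.1.** *There is a constant $q_0$ such that, for all integers $q_0\le q\le n$, there are two $n$-vertex graphs of maximum degree at most $q$ that have different numbers of triangles and that no partitioning network separates within size $3^{-20}nq^2$.*

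**Proposition 6.2.** *A guess-free partitioning network simulates 3-WL with size at most $n^3$. Another counts triangles with size at most $nq^2$ on graphs of maximum degree at most $q$, for $q\ge1$.*

**Corollary 6.3.** *For sufficiently large $n$, the least size within which a partitioning network separates all pairs of $n$-vertex graphs that 3-WL distinguishes is $\Theta(n^3)$. For $q_0\le q\le n$, the least size for separating all pairs with maximum degree at most $q$ and different triangle counts is $\Theta(nq^2)$.*

Consider GPNN$^\diamond$, the variant of Hevapathige and Wang that updates every edge. Its initial pair colours record adjacency. With injective aggregation, its first update of an edge therefore counts the common neighbours of the endpoints, and so it determines the number of triangles. Its stated time complexity is $O(q|E|)\subseteq O(nq^2)$. By Theorem 6.1, no equally expressive partitioning network has worst-case size of smaller order than $nq^2$.

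## 7. Choices of Partitioning Schemes

In a GPNN, the partition comes from one fixed scheme that the network trusts. For vertex partitions we can treat this case directly, without the convention of Definition 4.2.

**Corollary 7.1.** *Let $\lambda$ be the vertex colouring of any permutation-invariant partitioning scheme, however it is computed or learned. Let $r$ and $n$ be as in Theorem 5.7. Then either $\lambda$ has different colour histograms on $G_r$ and $H_r$, or no partitioning network given $\lambda$ as an input feature separates them within size $3^{-15}n^3$.*

Thus a scheme can help on these graphs only by having distinguished them already. The obstacle is invariance itself.

**Proposition 7.2.** *If one arbitrary vertex of $G_r$ or $H_r$ is marked by an input feature, then a guess-free network of size $O(n^2)$ computes the number of triangles. Here invariance is required only under the automorphisms that fix the mark.*

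Similarly, the algorithm of Strassen (1969) counts triangles in any graph in time $O(n^{2.81})$, but its intermediate values depend on a vertex order. Theorem 5.7 shows that no partitioning network can retain this saving.

## 8. Conclusion, Limitations and Future Work

Within partitioning networks, 3-WL power has worst-case size $\Theta(n^3)$, even when optimal invariant partitions are free. The proof matches all small invariant structures on two graphs at once, so it does not depend on how those structures are chosen.

The result is asymptotic. Our proof needs $r$ to be several hundred, and it says nothing about typical datasets. The two triangle counts differ by a relative amount $\Theta(n^{-1/2})$, so we obtain no bound for triangle detection or constant-factor approximation. The model excludes symmetry breaking, and it does not treat eigendecompositions or cyclic multiway joins as free operations. We have not determined the optimal size for matching $k$-WL when $k\ge4$, or for matching all of 3-WL on sparse graphs.

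# Appendix

## A. Facts about Quadratic Spaces

We use the following standard results.

- **(F1)** Every injective isometry from a subspace of $W$ into $W$ extends to an element of $\Gamma$ (Witt's theorem; see Taylor, 1992).
- **(F2)** The group $\Omega$ is nonabelian simple for odd $r\ge5$ and has index $4$ in $\Gamma$. The quotient is generated by the reflections in any one vector of norm $1$ and any one vector of norm $-1$ (Taylor, 1992, Chapter 11).
- **(F3)** If $U$ is a hyperbolic space of dimension $2l\ge6$ over $\mathbb F_3$, then $\Omega(U)$ is generated by its root subgroups, whose roots $\pm\varepsilon_i\pm\varepsilon_j$ form a system of type $D_l$ (Carter, 1972, Section 11.3).
- **(F4)** In a nondegenerate space over $\mathbb F_3$ of dimension $k$ and discriminant $\Delta\in\{\pm1\}$, the number of vectors of norm $j\in\{\pm1\}$ is
$$\begin{cases}3^{k-1}+(-1)^{(k-1)/2}j\Delta\,3^{(k-1)/2}&k\text{ odd},\\ 3^{k-1}-(-1)^{k/2}\Delta\,3^{k/2-1}&k\text{ even}\end{cases}$$
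(Lidl and Niederreiter, 1997, Theorems 6.26 and 6.27).

By (F2), every element of order $3$ in $\Gamma$ lies in $\Omega$. Let $\zeta=e^{2\pi i/3}$.

**Lemma A.1.** *Let $s_1,\dots,s_d\in W$ be linearly independent. The number of vectors with a prescribed norm and prescribed inner products with $s_1,\dots,s_d$ differs from $3^{r-d-1}$ by at most $3^{r/2}$.*

*Proof.* Expand the $d+1$ conditions in additive characters. The count is an average, with coefficients of modulus one, of the $3^{d+1}$ sums
$$\sum_{w\in W}\zeta^{c_0Q(w)+\langle w,\sum_i c_is_i\rangle},\qquad c_0,\dots,c_d\in\mathbb F_3.$$
The zero choice gives $3^r$, and the other sums with $c_0=0$ vanish. For $c_0\ne0$, completing the square gives a product of $r$ Gauss sums, of modulus $3^{r/2}$. ∎

**Lemma A.2.** *If $\dim S\le300$, every injective isometry $S\to W$ extends to an element of $\Omega$.*

*Proof.* Extend it to $g\in\Gamma$ by (F1). By Lemma A.1, $S^\perp$ contains vectors of norms $1$ and $-1$. Their reflections fix $S$ pointwise. By (F2), multiplying $g$ on the right by a suitable product of them gives an element of $\Omega$. ∎

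## B. Proofs

### Proof of Proposition 5.2

*Sizes and degrees.* By (F4), $|V_j|=3^{2m}+(-1)^mj3^m$ for $j=\pm1$. Hence $|V_0|=3^{2m}-1$.

Let $a\in V_j$ with $j=\pm1$. Its neighbours in another part $V_{j'}$ are the vectors $ca+w$, where $c\in\{\pm1\}$ is fixed, $w\in a^\perp$ and $Q(w)=j'-j\ne0$. The space $a^\perp$ has dimension $2m$ and discriminant $j$. So in both graphs
$$\deg a=2\left(3^{r-2}-(-1)^mj\,3^{m-1}\right).$$
This formula also holds for $j=0$. Indeed, the affine hyperplane $\langle a,b\rangle=1$ then splits into lines $b+\mathbb F_3a$, and $Q$ takes each value once on each line. Thus the parts are the degree classes.

*Triangles.* Every triangle has one vertex in each part. Fix adjacent vertices $a\in V_0$ and $b\in V_1$; these pairs are the same in both graphs. Their span $P$ has Gram matrix $\begin{pmatrix}0&1\\1&1\end{pmatrix}$, so $P^\perp$ has dimension $2m-1$ and discriminant $-1$.

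Put $\epsilon=1$ for $G_r$ and $\epsilon=-1$ for $H_r$. A common neighbour $c$ satisfies $\langle c,a\rangle=1$, $\langle c,b\rangle=\epsilon$ and $Q(c)=-1$. Equivalently,
$$c=(\epsilon-1)a+b+w,\qquad w\in P^\perp,\quad Q(w)=\epsilon.$$
By (F4), there are $3^{r-3}+(-1)^m\epsilon\,3^{m-1}$ choices. The two triangle counts therefore differ.

*Automorphisms.* By Lemma A.1, any two linearly independent vertices have a common neighbour, so both graphs are connected. The vertices $a$ and $-a$ have no common neighbour. Hence every automorphism $\phi$ commutes with negation. It also preserves the parts, since it preserves degrees.

For $a,b$ in different parts, $\langle a,b\rangle$ is determined by which of $b$ and $-b$, if either, is adjacent to $a$. So $\phi$ preserves these inner products. Each part spans $W$, because by Lemma A.1 no nonzero vector is orthogonal to all of it.

Suppose $\sum_lc_la_l=0$ with all $a_l\in V_j$. Then $\sum_lc_l\phi(a_l)$ is orthogonal to another part, and is therefore zero. Thus $\phi|_{V_j}$ extends to an invertible linear map $g_j$, and $\langle g_ju,g_{j'}v\rangle=\langle u,v\rangle$ for all $u,v\in W$ and $j\ne j'$. Any two of the three maps equal the inverse adjoint of the third. So all three coincide and form an isometry.

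Conversely, $\Gamma$ preserves both graphs, and it is transitive on each part by (F1). ∎

### Proof of Theorem 5.4

All sets in this proof are $s$-small. Subsets, disjoint unions and quotients of such sets are again $s$-small. By (T1) and (T3), the hypothesis is symmetric in $G$ and $H$, so we start from a run on $G$.

The systems $\mathcal C$ and $\mathcal C^\tau$ have the same readout. By (T1), twisting is compatible with composites of pointers. We show that if an instruction extends $\mathcal C$ to $\mathcal D$, then it can extend $\mathcal C^\tau$ to a system isomorphic to $\mathcal D^\tau$. Induction then yields a run on $H$ with the same readouts, and hence with the same instructions.

*Update.* By (T2), $p^\tau(x)$ and $p(x)$ lie in the same orbit and so have the same features. Also $(p^\tau)^{-1}(y)=\theta^{-1}(p^{-1}(y))$, which gives
$$|(p^\tau)^{-1}(y)\cap O|=|p^{-1}(y)\cap O|\quad\text{for every orbit }O.\tag{1}$$
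Thus the multisets of features on fibres are unchanged.

If $p(x)=p'(x)$, then $p\iota=p'\iota$ for the inclusion $\iota$ of the orbit of $x$. By (T1) and (T3), $p^\tau(x)=p'^\tau(x)$. The converse follows because $\tau$ is an involution. The update therefore produces the same feature.

*Select or unite.* Features are unchanged, and inclusions are fixed by (T3).

*Pool.* Call an equivariant surjection $\pi:X\to B$ *admissible* for a rule if it satisfies the corresponding condition:

- for keys, every $p_i$ factors through $\pi$;
- for neighbourhoods, $N$ is constant on the fibres of $\pi$;
- for connectivity, $\pi u=\pi v$;
- for orbits, $A$ acts trivially on $B$.

The first two rules return the admissible map with the fewest blocks, and the last two return the one with the most. In each case this map is unique up to renaming blocks. Twisting is an involution on the equivariant surjections $X\to B$. It therefore suffices to show that, when $\pi$ is admissible, $\pi^\tau$ is admissible for the twisted pointers.

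For keys, $p_i=h_i\pi$ with $h_i$ equivariant, so $p_i^\tau=h_i^\tau\pi^\tau$. For connectivity use (T1). For orbits there is nothing to check. The argument for keys applies to arbitrary equivariant maps, whether or not they are stored as pointers.

For neighbourhoods, let $\rho:Z\to R$ pool $Z$ by the keys $(u,v)$, and let $\rho':Z\to R'$ pool it by $(\pi u,v)$. Define $h:R'\to B$ by $h\rho'=\pi u$. Then
$$|R|=\sum_x|N(x)|,\qquad |h^{-1}(b)|=\Big|\bigcup_{\pi(x)=b}N(x)\Big|.$$
Hence $\pi$ is admissible exactly when
$$|R|=\sum_{b\in B}|\pi^{-1}(b)|\,|h^{-1}(b)|.$$
By the case of keys, the corresponding maps for $\pi^\tau,u^\tau,v^\tau$ are $\rho^\tau,\rho'^\tau,h^\tau$. By (1), both sides of the last equation are unchanged.

*Join.* Let $J$ be the join, with projections $\alpha,\beta$, and let $J'$ be the join of the twisted pointers. By (T1), $j\mapsto(\alpha^\tau(j),\beta^\tau(j))$ is an equivariant map $J\to J'$. Pooling $J$ by $(\alpha,\beta)$ gives singletons, hence so does pooling by $(\alpha^\tau,\beta^\tau)$. The map is therefore injective.

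Let $\kappa$ pool $X\sqcup Y$ by the keys $p_i\sqcup p_i'$. Then
$$|J|=\sum_b|\kappa^{-1}(b)\cap X|\,|\kappa^{-1}(b)\cap Y|.$$
By (T1) and (T3), $(p_i\sqcup p_i')^\tau=p_i^\tau\sqcup p_i'^\tau$. So $|J'|$ is given by the same formula with $\kappa^\tau$ in place of $\kappa$, and (1) gives $|J'|=|J|$. Our map is thus an equivariant bijection that carries $\alpha^\tau,\beta^\tau$ to the projections of $J'$.

*Define.* The maps $p_i$ and $p_i^\tau$ have the same image by (T2). If these images cover $X$, any solution $h$ is unique and hence equivariant. By (T1), $hp_i=p_i'$ is equivalent to $h^\tau p_i^\tau=p_i'^\tau$. So the instruction succeeds in both systems or in neither, and it adds corresponding pointers.

*Guess.* The system $\mathcal D^\tau$ extends $\mathcal C^\tau$ and is invariant under $A=\operatorname{Aut}(H)$. It is therefore a legal guess. ∎

### Proof of Theorem 5.5

We first prove a lemma on forms of bounded rank.

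**Lemma B.1.** *Let $\mathcal B$ be a linear space of alternating forms on a finite-dimensional space $L$, all of rank at most $6$. Then $L$ has a subspace of codimension at most $36$ on which all these forms vanish.*

*Proof.* Put $L_0=L$. As long as possible, choose $\beta_j\in\mathcal B$ and $u_j,v_j\in L_{j-1}$ with $\beta_j(u_j,v_j)\ne0$, and put $L_j=L_{j-1}\cap\operatorname{rad}\beta_j$. Each step adds at most $6$ to the codimension. It suffices to rule out seven steps.

Suppose there are seven. We have $\beta_l(u_i,v_j)=0$ whenever $l<\max(i,j)$. Consider the $7\times7$ matrix with entries $\sum_lc_l\beta_l(u_i,v_j)$, and let $M_j$ be its submatrix on the indices $j,\dots,7$. This submatrix involves only $c_j,\dots,c_7$, and $c_j$ occurs only in its first diagonal entry.

Thus $\det M_j$ is affine in $c_j$ with slope $\beta_j(u_j,v_j)\det M_{j+1}$, where $\det M_8=1$. Choosing $c_7,\dots,c_1$ in turn makes all these determinants nonzero. Then $\sum_lc_l\beta_l$ has rank at least $7$, a contradiction. ∎

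*Step 1: a support exists.* Choose totally isotropic subspaces $L,L^*\le W$ of dimension $m$ that are dual to each other under the inner product. For $u,v\in L$, define the isometry
$$e_{u,v}(w)=w+\langle w,u\rangle v-\langle w,v\rangle u.$$
The assignment $u\wedge v\mapsto e_{u,v}$ identifies $\Lambda^2L$ with an elementary abelian $3$-subgroup $N_L\le\Omega$. Its characters correspond to the alternating forms $\beta$ on $L$, through $e_{u,v}\mapsto\zeta^{\beta(u,v)}$.

Let $\mathcal B$ be the linear space of forms whose characters are trivial on the stabiliser of $x$ in $N_L$. Each such character occurs in the permutation module $\mathbb C[N_Lx]\subseteq\mathbb C[\Omega x]$. Fewer than $T$ characters of $N_L$ occur in $\mathbb C[\Omega x]$. Since $ge_{u,v}g^{-1}=e_{gu,gv}$, they are permuted by the stabiliser of $L$ in $\Omega$.

Suppose some $\beta\in\mathcal B$ has rank at least $8$. Choose a basis $b_1,\dots,b_m$ of $L$ such that $\beta$ is nondegenerate on $D=\operatorname{span}(b_1,\dots,b_8)$. For any $w_9,\dots,w_m\in D$, consider the linear map that fixes $D$ pointwise and sends $b_i$ to $b_i+w_i$ for $i>8$. Extend it by its inverse adjoint on $L^*$ and by the identity on $(L+L^*)^\perp$. The result is an isometry of order dividing $3$, so it lies in $\Omega$.

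These isometries turn $\beta$ into pairwise different forms, because the values $\beta(b_i+w_i,b_j)$ for $j\le8$ determine $w_i$. Their number is
$$3^{8(m-8)}=3^{4r-68}>T,$$
a contradiction. Alternating forms have even rank, so all forms in $\mathcal B$ have rank at most $6$.

By Lemma B.1, they vanish on a subspace $L'\le L$ of codimension at most $36$. The stabiliser of $x$ in $N_L$ is the annihilator of $\mathcal B$, so it contains $e_{u,v}$ for all $u,v\in L'$. In the same way we obtain $L''\le L^*$ of codimension at most $36$.

The pairing between $L'$ and $L''$ has rank at least $m-72$. Choose mutually dual subspaces $M\le L'$ and $M^*\le L''$ of dimension $m-72$, and put $U=M\oplus M^*$. The maps $e_{u,v}$ with $u,v\in M$ or $u,v\in M^*$ fix $x$. They include the root subgroups of $\Omega(U)$ for the roots $\pm(\varepsilon_i+\varepsilon_j)$. Commutators for $\varepsilon_i+\varepsilon_k$ and $-(\varepsilon_j+\varepsilon_k)$ give the root subgroups for $\varepsilon_i-\varepsilon_j$.

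By (F3), $x$ is fixed by $\Omega(U)=\Omega_{(U^\perp)}$. Since $\dim U^\perp=145$, the space $U^\perp$ is a support.

*Step 2: there is a least support.* Let $S$ be a support of minimum dimension and let $S'$ be any support. Suppose $S\not\subseteq S'$. Choose a hyperplane $S_1$ of $S$ containing $S\cap S'$, and a vector $a\in S\setminus S_1$. Then $a\notin S_1+S'$.

Let $K$ be the stabiliser of $x$ in $\Omega_{(S_1)}$. It contains both $\Omega_{(S)}$ and $\Omega_{(S_1+S')}$. Let $O$ be the orbit of $a$ under $\Omega_{(S_1)}$.

Take any $b\in O\setminus S$. By Lemma A.1, there is a vector $a'\notin S+S'$ with
$$Q(a')=Q(a),\qquad\langle a',a\rangle=\langle b,a\rangle,\qquad\langle a',w\rangle=\langle a,w\rangle\ \text{ for all }w\in S_1+S'.$$
By Lemma A.2, an element of $\Omega_{(S_1+S')}$ sends $a$ to $a'$, and an element of $\Omega_{(S)}$ sends $a'$ to $b$. Hence $Ka\supseteq O\setminus S$.

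The same two lemmas give $|O|>2|S|$ for large $r$. Since $K$ contains $\Omega_{(S)}$, which is the stabiliser of $a$ in $\Omega_{(S_1)}$, we obtain
$$[\Omega_{(S_1)}:K]=|O|/|Ka|<2.$$
So $S_1$ supports $x$, contradicting minimality. Therefore $S(x)=S$ is contained in every support.

*Step 3: the dimension is at most two.* Uniqueness gives $S(gx)=gS(x)$ for $g\in\Omega$. So $|\Omega x|$ is at least the size of the orbit of $S(x)$. Put $d=\dim S(x)\le145$. By Lemmas A.1 and A.2, an ordered basis of $S(x)$ has $(1+o(1))3^{dr-d(d+1)/2}$ images under $\Omega$, as $r\to\infty$. Therefore
$$|\Omega x|\ge(1+o(1))\frac{3^{dr-d(d+1)/2}}{|\mathrm{GL}_d(3)|}.$$
Since $|\mathrm{GL}_3(3)|=11232<3^9$, this exceeds $T$ for $d=3$ and large $r$. It also exceeds $T$ for $4\le d\le145$ and large $r$. Hence $d\le2$. ∎

### Proof of Theorem 5.6

Let $W_i$ and $\Omega_i$ be the copies of $W$ and $\Omega$ that belong to the $i$-th copy of the graph.

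**Lemma B.2.** *If $x$ is a point of an $A$-set with $|Ax|<tT$, then $|\Omega_ix|<T$ for all $i$.*

*Proof.* The set $I=\{i:|\Omega_ix|\ge T\}$ depends only on the $\Omega^t$-orbit of $x$. If $0<|I|<t$, then permuting the copies produces at least $\binom t{|I|}\ge t$ different $\Omega^t$-orbits in $Ax$. Each has at least $T$ elements, a contradiction.

Suppose $|I|=t$. Call $i>1$ *idle* if $\Omega_1\cdots\Omega_ix=\Omega_1\cdots\Omega_{i-1}x$, and let $j$ be the number of idle indices. Every other index $i>1$ multiplies the orbit size by the index of a proper subgroup of $\Omega$. This index is at least $5$, because $\Omega$ is nonabelian simple. Hence $|\Omega^tx|\ge5^{t-1-j}T$.

The non-idle factors act transitively on $\Omega^tx$ and commute with the product $P$ of the idle factors. So the stabiliser of $x$ in $P$ is the kernel of the action of $P$ on this orbit. A nontrivial normal subgroup of $P$ contains a factor $\Omega_i$, and no factor fixes $x$. The stabiliser is therefore trivial. As $|\Omega|\ge5T$ for large $r$, we get $|\Omega^tx|\ge|\Omega|^j\ge5^jT$ when $j\ge1$.

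Together, the two bounds give $|\Omega^tx|\ge5^{(t-1)/2}T\ge tT$, again a contradiction. So $I$ is empty. ∎

*Negating a cell.* Let $x$ belong to a $tT$-small $A$-set. By Lemma B.2 and Theorem 5.5, it has a least support $S_i(x)\le W_i$ with respect to $\Omega_i$, of dimension at most $2$. By Lemma A.2, some $g\in\Omega_i$ acts as $-1$ on $S_i(x)$. Put $\sigma_i(x)=gx$. This is independent of $g$, since two choices differ by an element that fixes the support pointwise. We record three properties.

- **(P1)** If $f$ is equivariant, then $S_i(f(x))\subseteq S_i(x)$, with equality when $f$ is injective. Consequently $f\sigma_i=\sigma_if$, since the element $g$ chosen for $x$ also serves for $f(x)$.
- **(P2)** If $h\in A$ maps the $i$-th copy to the $j$-th, then $S_j(hx)=hS_i(x)$ and $\sigma_jh=h\sigma_i$. This follows by conjugation and the uniqueness of least supports.
- **(P3)** The $\sigma_i$ are commuting involutions that preserve all supports and all orbits, and $\sigma_i(x)=x$ if $S_i(x)=0$. Here we use $gS_i(x)=S_i(x)$, the fact that $g^2$ fixes $S_i(x)$ pointwise, and (P2) for the other factors $\Omega_j$, which act trivially on $W_i$.

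*The twist.* Let $I(x,y)$ be the set of indices $i$ such that $S_i(x)$ is an anisotropic plane and $S_i(y)$ is a line spanned by a vector of norm $-1$. Write $\sigma_I=\prod_{i\in I}\sigma_i$. For an equivariant map $f$, define
$$f^\tau(x)=\sigma_{I(x,f(x))}(f(x)).$$

By (P2), the map $\theta(x)=\sigma_{I(x,f(x))}(x)$ is equivariant. It maps each finite orbit to itself, so it is a permutation. By (P1), $f^\tau=f\theta$. This proves that $f^\tau$ is equivariant and satisfies (T2).

If $f$ is injective, then $x$ and $f(x)$ have equal supports. So $I(x,f(x))$ is empty, which gives (T3). By (P3), $I(x,f^\tau(x))=I(x,f(x))$, and hence $(f^\tau)^\tau=f$.

For composition, let $y=f(x)$ and $w=g(y)$. The equivariant map $g^\tau$ commutes with each $\sigma_i$, so
$$g^\tau f^\tau(x)=\sigma_{I(x,y)}\sigma_{I(y,w)}(w),\qquad(gf)^\tau(x)=\sigma_{I(x,w)}(w).$$
Fix an index $i$. If $S_i(w)=0$, then $\sigma_i$ fixes $w$ and contributes to neither expression. Otherwise, all three spaces in the chain $S_i(x)\supseteq S_i(y)\supseteq S_i(w)$ have dimension $1$ or $2$, so one of the inclusions is an equality. In that case $i$ cannot lie in both $I(x,y)$ and $I(y,w)$, and it lies in one of them exactly when it lies in $I(x,w)$. The two expressions agree, which completes (T1).

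*The input systems.* Their orbits have at most $t3^{2r}<tT$ elements. In the $i$-th copy, a vertex $a$ has support $\operatorname{span}(a)$, since this line supports it and $\Omega_i$ moves it. Thus $\sigma_i(a)=-a$. By (P1), a directed edge $(a,b)$ has support $\operatorname{span}(a,b)$, which is a plane because $Q(a)\ne Q(b)$. All other supports of input cells are zero.

If an edge of $G_r$ meets $V_0$, its plane is not anisotropic, and its pointers are unchanged. If it joins $a\in V_1$ to $b\in V_{-1}$, then the four lines of its plane are spanned by $a,b,a+b,a-b$. These vectors have norms $1,-1,-1,1$, so the plane is anisotropic. The twist keeps the endpoint $a$ and replaces $b$ by $-b$, in both orientations of the edge.

Since $\langle a,-b\rangle=-1$, the map $(\mathrm{tail}^\tau,\mathrm{head}^\tau)$ is an equivariant bijection from the directed edges of $G_{r,t,z}$ to those of $H_{r,t,z}$. Together with the identity on vertices, it is the required isomorphism. ∎

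### Proofs of Theorems 5.7 and 6.1

By Theorems 5.4 and 5.6, a run that separates $G_{r,t,z}$ from $H_{r,t,z}$ contains an orbit of at least $tT$ cells. By Proposition 5.2, these graphs have different numbers of triangles. One round of 2-FWL counts the common neighbours of every edge, so 3-WL distinguishes them.

For Theorem 5.7, take $t=1$ and $z=0$, and note that $T>3^{-15}n^3$.

For Theorem 6.1, let $r$ be the largest odd integer with $3^r\le q$. Then $3^r>q/9$, and $r$ is large enough once $q\ge q_0$. Write $n=t(3^r-1)+z$ with $0\le z<3^r-1$. All degrees are less than $q$, and $t\ge n/(2\cdot3^r)$. Hence
$$tT\ge\tfrac12\,n\,3^{2r-15}>3^{-20}nq^2.\qquad∎$$

### Proofs of Proposition 6.2 and Corollary 6.3

Two joins without keys create the pairs and the triples of vertices. Further joins attach to each triple $(v,u,w)$ pointers to $(v,u)$, $(v,w)$ and $(u,w)$, without increasing the number of triples. Joining the pairs with the edges identifies the adjacent pairs. A round of 2-FWL is then one update on triples followed by one update on pairs. No cell set has more than $n^3$ elements.

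To count triangles, join the directed edges with themselves on their tails. This gives at most $nq^2$ cells $((v,u),(v,w))$. Join the result with the directed edges on the keys $(u,w)$. The new cell set has six elements for each triangle and at most $nq^2$ elements in all.

Corollary 6.3 follows from these constructions and Theorem 6.1, with $q=n$ for its first statement. ∎

### Proof of Corollary 7.1

On either graph, each colour class of $\lambda$ is invariant under $\Gamma$ and so is a union of parts. The part sizes $3^{2m}-1$ and $3^{2m}\pm3^m$ have pairwise distinct subset sums. If the histograms agree, $\lambda$ is therefore the same function on both graphs. The isomorphism in Theorem 5.6 is the identity on vertices, so it respects this feature, and Theorem 5.4 applies. ∎

### Proof of Proposition 7.2

Let $v$ be the marked vertex. Updates on the input cell sets compute all degrees, mark the neighbours of $v$, and count the edges between these neighbours. This gives the number of triangles through $v$. By Proposition 5.2, the vertices with the same degree as $v$ form its part, and $\Gamma$ is transitive on that part. Every triangle has exactly one vertex in it. The total number of triangles is therefore the number through $v$ multiplied by the number of vertices of degree $\deg v$. ∎
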